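\documentclass[aps,prx,twocolumn,10pt]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{physics}
\usepackage{tikz}
\usetikzlibrary{quantikz2}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Id}{\mathbb{I}}

\begin{document}

\title{A Short Proof of Quantum Advantage in Complement Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given samples from an unknown $K$-element subset of a universe of size $N=2^n$, complement sampling asks for an element outside the subset. Benedetti, Buhrman and Weggemans proved that one quantum sample solves this task with zero error and success probability $\min\{K,N-K\}/\max\{K,N-K\}$, while classical success probability $\frac12+\delta$ costs at least $N-2(N-K)/(2\delta+1)$ distinct samples. We give a shorter proof with the same guarantees and no case distinction. The quantum half consists of noting that the all-ones matrix minus $K$ times the identity complements every $K$-element subset, and that Hadamard gates diagonalize this matrix. The classical half consists of locating one card in a shuffled deck. The same matrix also shows that, for all $2\le K\le N-1$, no amount of workspace improves the one-sample zero-error success probability.
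\end{abstract}

\maketitle

\paragraph*{Introduction ---}
Since the Sycamore experiment of 2019~\cite{arute}, claims of quantum advantage in running time have had to compete with ever better classical simulations~\cite{pan}. Such claims rest on conjectures about what classical computers cannot do. When the resource being counted is the number of samples, and a quantum algorithm receives its samples in superposition~\cite{bshouty}, an advantage can instead be proved unconditionally.

Complement sampling, introduced by Benedetti, Buhrman and Weggemans~\cite{bbw}, is an extreme example: one quantum sample does the work of exponentially many classical ones. A game based on it has since been played on trapped-ion hardware~\cite{game}.

In this Letter, we prove the main theorem of Ref.~\cite{bbw} by two direct arguments of a few lines each. The Supplemental Material (SM) contains the formal statements and complete proofs. No result of Ref.~\cite{bbw} is used.

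\vspace{.2cm}

\paragraph*{The separation for complement sampling ---}
Write $\omega=\{0,1\}^n$ and $N=2^n$, and fix a known integer $K$ with $1\le K\le N-1$.

\begin{problem}[Complement Sampling~\cite{bbw}]
An unknown set $S\subset\omega$ has $K$ elements. Using samples from $S$, find an element of $\bar S=\omega\setminus S$.
\end{problem}

A classical sample is a uniformly random element of $S$. A quantum sample is a copy of $\ket{S}=|S|^{-1/2}\sum_{x\in S}\ket{x}$. An algorithm has \emph{zero error} if it either answers correctly or declares failure.

\begin{theorem}[Ref.~\cite{bbw}; informal, from Theorems~\ref{thm:quantum} and~\ref{thm:classical} in SM]
\label{thm:main}
One quantum sample suffices to solve complement sampling in polynomial time, with zero error and success probability
\begin{align*}
    p=\frac{\min\{K,N-K\}}{\max\{K,N-K\}}.
\end{align*}
For $\delta\in[0,\frac12]$, reaching success probability $\frac12+\delta$ classically takes at least
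\begin{align*}
    N-\frac{2(N-K)}{2\delta+1}
\end{align*}
distinct samples.
\end{theorem}

We prove both halves in the strong forms given as Theorems 5 and 6 of Ref.~\cite{bbw}. The quantum algorithm outputs the exact state $\ket{\bar S}$ whenever it succeeds, and the classical algorithm may choose adaptively which entries of a list of $S$ to read.

For the classical half, think of $\omega$ as a shuffled deck whose top $K$ cards form $S$. After $q$ of these have been turned over, any unseen card is equally likely to be in each of the $N-q$ face-down positions, and $N-K$ of those positions lie outside $S$. No guess is therefore correct with probability above $(N-K)/(N-q)$, which is the claimed bound. Reference~\cite{bbw} obtains this ratio from Yao's principle~\cite{yao}, a lemma computing the posterior distribution of $\bar S$, and a quotient of binomial coefficients. Following the position of the single guessed card makes it unnecessary to count subsets at all. This is the standard principle of deferred decisions~\cite{motwani}. Random permutations also appear in Ref.~\cite{bbw}, in its subsequent treatment of average-case hardness.

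\vspace{.2cm}

\paragraph*{The quantum algorithm ---}
Complementation acts on indicator vectors by $1_S\mapsto 1_\omega-1_S$. This map is affine, but on sets of a fixed size it agrees with a linear one, because the constant term can be recovered from the input: the all-ones matrix $J$ satisfies $J1_S=K1_\omega$. Hence
\begin{align}
    (J-K\Id)\,1_S=K\,1_{\bar S}.
    \label{eq:key}
\end{align}
In the Hadamard basis, $J-K\Id$ is the diagonal matrix
\begin{align*}
    \mathrm{diag}(N-K,\,-K,\,\dots,\,-K).
\end{align*}
After division by $L=\max\{K,N-K\}$ its entries lie in $[-1,1]$, so they can be written into the amplitude of a flag qubit. This is the whole algorithm, shown in Fig.~\ref{fig:circuit}. Equation~\eqref{eq:key} gives both its output state and its success probability.

\begin{figure}[t]
\centering
\begin{quantikz}[column sep=7pt]
\lstick{$\ket{0}$} & & \gate{R(b)} & \gate{R(a)R(b)^\dagger} & & \meter{} \\
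\lstick{$\ket{S}$} & \qwbundle{n} & \gate{H^{\otimes n}} & \octrl{-1} & \gate{H^{\otimes n}} &
\end{quantikz}
\caption{The zero-error swapper for every $K$. Here $R(t)$ is the rotation by $\arccos t$, $a=(N-K)/L$ and $b=-K/L$. The open circle is a control on $0^n$. If the flag reads $0$, the lower register holds $\ket{\bar S}$.}
\label{fig:circuit}
\end{figure}

The proof in Ref.~\cite{bbw} starts from Grover's diffusion operator~\cite{grover}, which is exact only for $K=N/2$. It corrects this operator by interfering it with the identity, using an undetermined weight and sign. It then solves a cancellation equation for each sign, finds the range of $K$ in which each solution is admissible, and evaluates two success probabilities. Substituting either solution back gives the operator $(J-K\Id)/L$. Thus the two circuits apply the same operator on success. By starting from Eq.~\eqref{eq:key} and implementing this operator in its eigenbasis, we avoid all of those steps.

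The tools we use are well known. Rotating a flag according to an eigenvalue is the central step of the Harrow--Hassidim--Lloyd algorithm~\cite{hhl}, and our circuit is a single round of the quantum rejection sampling of Ozols, Roetteler and Roland~\cite{qrs}. That complementary sets have opposite Fourier coefficients away from frequency zero is Babinet's principle in optics~\cite{born}. The quantum coupon collector~\cite{coupon} projects out the zero frequency of $\ket{S}$, which approximates $\ket{\bar S}$ when $\bar S$ is small. Baumann and Linnhoff-Popien~\cite{excess} recently adjusted the zero frequency to cancel a constant background in a subset-sum problem.

Equation~\eqref{eq:key} also explains why the value $p$ cannot be improved. For $K\ge2$, the zero-error requirement forces the measurement operator for each answer $y$ to be supported on the $y$th column of $J-K\Id$. From this, Proposition~\ref{prop:optimal} in SM deduces that $p$ is optimal among all one-sample zero-error algorithms, even those that output only a classical string. The optimality statement of Ref.~\cite{bbw} concerns preparing $\ket{\bar S}$, and for $K<N/2$ it allows no auxiliary qubit besides the flag.

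\vspace{.2cm}

\paragraph*{Consequences for experiments ---}
An experiment needs a small circuit and instances that are hard on average. Apart from one-qubit gates, the circuit of Fig.~\ref{fig:circuit} contains a single multi-controlled rotation. The deck argument bounds the success probability on a uniformly random instance from the outset, so it requires no separate reduction from the worst case to the average case. For the further step to efficiently preparable pseudorandom instances, see Ref.~\cite{bbw}.

\vspace{.2cm}

\paragraph*{Discussion and future work ---}
The quantum half of the separation comes from the linearity of complementation on sets of known size, and the classical half from the symmetry of the unseen elements. With one quantum sample, the zero-error condition determines the measurement up to one weight per answer. It would be interesting to find a similar description for several samples, where Ref.~\cite{bbw} asks how much joint measurements with workspace can gain.

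\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material for}\\
\textbf{\large ``A Short Proof of Quantum Advantage in Complement Sampling''}
\end{center}

Theorems~\ref{thm:quantum} and~\ref{thm:classical} together prove Theorem~\ref{thm:main}. Section~\ref{sec:optimal} is an addition on which neither depends.

\section{Quantum samples: algorithm and optimality}

Throughout, $1\le K\le N-1$, $J$ is the $N\times N$ all-ones matrix, and
\begin{align*}
    L=\max\{K,N-K\},\qquad F=\frac{J-K\Id}{L},\qquad
    p=\frac{K(N-K)}{L^2}=\frac{\min\{K,N-K\}}{\max\{K,N-K\}}.
\end{align*}
As in Ref.~\cite{bbw}, circuits may depend on $N$ and $K$ and may contain one-qubit rotations through efficiently computable angles. For $t\in[-1,1]$, let $R(t)$ be the real rotation with $R(t)\ket{0}=t\ket{0}+\sqrt{1-t^2}\ket{1}$.

\subsection{A zero-error swapper for every cardinality}

\begin{theorem}[Zero-error swapper]
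\label{thm:quantum}
There is a polynomial-time quantum circuit with a flag qubit such that, for every $K$-element set $S\subset\omega$, on input $\ket{S}$ the flag reads $0$ with probability $p$, and in that event the output state is exactly $\ket{\bar S}$.
\end{theorem}

\begin{proof}
The matrix $J$ sends every basis state to $\sum_{x\in\omega}\ket{x}$, so
\begin{align}
    F\ket{S}=\frac{1}{L\sqrt K}\Big(K\sum_{x\in\omega}\ket{x}-K\sum_{x\in S}\ket{x}\Big)
    =\frac{\sqrt{K}}{L}\sum_{x\notin S}\ket{x}=\sqrt p\,\ket{\bar S}.
    \label{eq:action}
\end{align}
Since $J=N\,H^{\otimes n}\dyad{0^n}H^{\otimes n}$, we have
\begin{align}
    F=H^{\otimes n}\,\mathrm{diag}(a,b,\dots,b)\,H^{\otimes n},
    \qquad a=\frac{N-K}{L},\quad b=-\frac{K}{L},
    \label{eq:diag}
\end{align}
with $a,b\in[-1,1]$. Start the flag in $\ket{0}$. Apply $H^{\otimes n}$ to the input register, rotate the flag by $R(a)$ if the register is $0^n$ and by $R(b)$ otherwise, and apply $H^{\otimes n}$ again. By Eq.~\eqref{eq:diag}, the component of the final state with flag $0$ is $F\ket{S}=\sqrt p\,\ket{\bar S}$. The circuit has $\mathcal O(n)$ gates, because the test for $0^n$ can be computed into scratch qubits, and afterwards uncomputed, by a chain of NOT and Toffoli gates.
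\end{proof}

Measuring the output gives a uniformly random element of $\bar S$. If desired, the flag can be made the only auxiliary qubit: in the form of Fig.~\ref{fig:circuit} the circuit has a single one-qubit gate with $n$ controls, and any such gate decomposes exactly into $\mathcal O(n^2)$ CNOT and one-qubit gates on the same $n+1$ qubits~\cite{barenco}.

\subsection{Optimality with arbitrary auxiliary qubits}
\label{sec:optimal}

As is usual for elimination measurements~\cite{ettinger}, we look at the vectors orthogonal to all the inputs that a given answer rules out.

\begin{proposition}
\label{prop:optimal}
Let $2\le K\le N-1$. Every zero-error algorithm for complement sampling that uses one copy of $\ket{S}$ has success probability at most $p$ on average over the $K$-element sets $S$, regardless of its workspace and running time.
\end{proposition}

\begin{proof}
The algorithm outputs $y$ with probability $\bra{S}E_y\ket{S}$, for some operators $E_y\succeq0$ with $\sum_yE_y\preceq\Id$. Let $u$ lie in the range of $E_y$. Zero error gives $\sum_{x\in S}u_x=0$ for every $K$-element set $S$ containing $y$. For distinct $x,x'\ne y$, some such set contains $x$ but not $x'$, and exchanging $x$ for $x'$ shows that $u_x=u_{x'}$. It follows that $u_y=(1-K)u_x$, so $u$ is a multiple of $F\ket{y}$. Hence $E_y=c_y\,F\dyad{y}F$ for some $c_y\ge0$.

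Since $\max\{|a|,|b|\}=1$, Eq.~\eqref{eq:diag} shows that some column $\ket{h}$ of $H^{\otimes n}$ satisfies $F\ket{h}=\pm\ket{h}$. Its entries are $\pm1/\sqrt N$, so
\begin{align*}
    \frac1N\sum_y c_y=\sum_y\bra{h}E_y\ket{h}\le1.
\end{align*}
By Eq.~\eqref{eq:action}, the success probability on $S$ is $\frac{p}{N-K}\sum_{y\notin S}c_y$. Its average over $S$ is $\frac pN\sum_yc_y\le p$.
\end{proof}

The bound applies to zero-error swappers too, since their output can be measured. The hypothesis $K\ge2$ cannot be dropped: for $K=1$, measuring the sample reveals $S$, as noted in Ref.~\cite{bbw}.

\section{Classical samples: the lower bound}

We use the index query model of Ref.~\cite{bbw}. The input is a list $x_1,\dots,x_K$ of the elements of $S$ in an arbitrary unknown order, and a query to position $i$ returns $x_i$. Querying uniformly random positions simulates classical sampling, with distinct samples corresponding to distinct positions. A lower bound on the number of positions read is therefore also a lower bound on the number of distinct samples.

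\begin{theorem}[Classical lower bound]
\label{thm:classical}
A randomized adaptive algorithm that reads at most $q\le K$ distinct positions of a uniformly random input outputs an element of $\bar S$ with probability at most $(N-K)/(N-q)$. Consequently, for $\delta\in[0,\frac12]$, success probability at least $\frac12+\delta$ on every input, or just on average, requires
\begin{align*}
    q\ge N-\frac{2(N-K)}{2\delta+1}.
\end{align*}
\end{theorem}

\begin{proof}
Generate the input as the first $K$ entries of a uniformly random ordering $x_1,\dots,x_N$ of $\omega$. Condition on the algorithm's coins and on all the answers it receives. This fixes the $r\le q$ positions read and the output $y$. Rearranging the other $N-r$ entries does not change the run, so they remain uniformly ordered. If $y$ was seen, it lies in $S$. Otherwise $y$ is equally likely to occupy each of the $N-r$ unread positions, of which exactly $N-K$ lie beyond position $K$. The conditional success probability is thus at most $(N-K)/(N-r)\le(N-K)/(N-q)$. Averaging gives the first claim, and rearranging $\frac12+\delta\le(N-K)/(N-q)$ gives the second.
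\end{proof}

As observed in Ref.~\cite{bbw}, the bound is tight: reading $q$ positions and returning a uniformly random unseen string succeeds with probability exactly $(N-K)/(N-q)$ on every input.

\end{document}
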